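# On Deadline-Based Coded Computing for Heterogeneous Systems: Second-Order Optimal Batching for Constant-Speed Workers without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *batch-processing based coded computing* (BPCC), each of $N$ heterogeneous workers returns its coded results in a given number of equal batches. Wang, Xie, Lu, Wan and Fu showed that their load allocation is asymptotically optimal among equal-batch allocations. We strengthen this theorem in two ways, for divisible loads and independent shifted exponential workers whose parameters lie in a fixed compact subset of $(0,\infty)$. First, BPCC is within a factor $1+O(1/N)$ of the equal-batch optimum, uniformly in the batch counts and the task size, and this order cannot be improved. Second, we determine to second order the optimum over *all* rules in which a worker sends at most $p$ messages and receives no feedback. Here we assume that each worker's random speed is constant during the task and that messages arrive without further delay. For fixed $p$, the relative gap to ideal load balancing is asymptotic to $\sigma\sqrt{\ln N}$ if $p=1$ and to $\kappa_p\sigma$ if $p\ge2$, where $\sigma=\Theta(N^{-1/2})$ is the coefficient of variation of the total speed. We show that $\kappa_2\approx1.156$ and $\kappa_p\sim\sqrt{2\pi}/p$. In contrast, a fixed number of batches of preset sizes leaves a gap that does not vanish.

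## 1 Introduction

A distributed computation is often held up by its slowest workers. Coded distributed computing [2] removes the need to wait for them. To multiply a matrix with $r$ rows by a vector, the workers process coded rows, and any $r$ results determine the product. When the workers differ, the designer must also decide how many rows each one receives.

The HCMM scheme [3] answers this question asymptotically when a worker reports only after finishing its load. Wang *et al.* [1] let worker $i$ report in $p_i$ equal batches. Their main theorem [1, Theorem 3] says that the resulting scheme, BPCC, has the same limiting expected completion time as the best equal-batch allocation. Their argument works with error terms of order $\log N/\sqrt N$, and they list the convergence rate as future work.

That theorem also leaves open whether equal batches are a good use of the available messages. We show that they lose a constant factor, and we find the optimum. Loads are divisible throughout, as in the theorem of [1], and the workers are independent with uniformly bounded parameters. Our contributions are the following.

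1. *The convergence rate of BPCC.* For shifted exponential workers, the relative gap to the equal-batch optimum is $O(1/N)$ for all batch counts, and this order is attained (Theorem 3).

2. *Optimality among all reporting rules.* For constant-speed workers without feedback, we determine the first two terms of the optimal expected completion time for every fixed message budget $p$ (Theorems 4 and 5). The lower bound allows arbitrary loads, unequal batches, and batch sizes adapted to the worker's own speed. Rules that report at deadlines attain it asymptotically.

3. *An explicit scheme.* In the same model, *deadline-based coded computing* (DBCC) has relative gap $O(1/(p\sqrt N))$ to ideal load balancing for all $p\ge2$ and large $N$, which is optimal up to a constant (Theorem 6). Preset batch sizes leave a gap $\Omega(1/p)$ once $N/p$ is large (Theorem 7).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results and Section 5 concludes. All proofs are collected in the Appendix.

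## 2 Related Work

Reisizadeh *et al.* [3] proved the asymptotic optimality of HCMM for shifted exponential and shifted Weibull workers. Kim *et al.* [4] treated clusters made of homogeneous groups, and Sun *et al.* [5] added several masters and communication delays. The closest result to ours is that of Wang *et al.* [1]. In all these works, the amount of work behind each message is fixed before the computation starts.

Partial results were exploited by Kiani *et al.* [6] and by Mallick *et al.* [7]. We take the benchmark of ideal load balancing from [7], where rateless codes approach it by reporting row by row under a different delay model. Ozfatura *et al.* [8] studied the tradeoff between latency and the number of messages, and Saha *et al.* [9] studied the choice of batch size.

Fixing a worker's computing time, instead of its amount of work, is the idea behind the anytime gradient method of Ferdinand and Draper [10]. Our contribution is the design of the deadlines for exact recovery and the matching lower bounds. Square-root logarithmic terms like ours for $p=1$ also occur for feedback codes with few decoding times [11]. Our proofs borrow the point-density method of high-resolution quantization [12] and a convexity argument for Riemann sums in the style of [13].

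## 3 System Models

### 3.1 Computing System

A master and $N$ workers compute $\boldsymbol A\boldsymbol x$, where $\boldsymbol A$ has $r$ rows. Worker $i$ stores $\ell_i\ge0$ coded rows, and the task is complete when the master holds $r$ results. Numbers of rows are treated as real. As in the analysis of [1], no separate transmission or decoding time is charged.

Worker $i$ needs time $xY_i$ for its first $x$ rows, where $Y_1,\dots,Y_N$ are independent and positive. Its speed is $V_i=1/Y_i$. We use two assumptions, whose constants do not depend on $N$.

**(E)** $Y_i-\alpha_i$ is exponential with rate $\mu_i$, and all $\alpha_i,\mu_i$ lie in a fixed compact subset of $(0,\infty)$.

**(A)** For a fixed $K$, we have $V_i\le K$ and $\mathbb E[Y_i^4]\le K$, and $V_i$ has a density bounded by $K$.

Assumption (E) gives the waiting-time distributions of [1]. It implies (A), because the density of $V_i$ is then at most $4e^{\mu_i\alpha_i-2}/\mu_i$.

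### 3.2 Computing Schemes

**Reporting rules.** A *$p$-message rule* specifies the loads and at most $p$ sending times for each worker. The times of worker $i$ may be any measurable functions of $V_i$ and of private randomness. A message contains all results not yet sent. Let $L_i(t)$ be the last sending time of worker $i$ in $[0,t]$, or $0$ if there is none. The amounts delivered and the completion time are
$$S_i(t)=\min\{\ell_i,V_iL_i(t)\},\qquad S(t)=\sum_iS_i(t),\qquad T=\inf\{t:S(t)\ge r\}.$$

**BPCC.** A rule has *preset batches* if each worker sends on reaching row counts fixed in advance. For equal batches, the counts are $k\ell_i/p_i$ with $1\le k\le p_i$. Let $\lambda_i$ be the positive solution of
$$\sum_{k=1}^{p_i}\Big(\frac1{p_i}+\frac{\mu_i\lambda_i}{k}\Big)e^{-\mu_i(\lambda_ip_i/k-\alpha_i)}=1,\tag{1}$$
and put
$$\beta_i=\frac1{\lambda_i}\Big(1-\frac1{p_i}\sum_{k=1}^{p_i}e^{-\mu_i(\lambda_ip_i/k-\alpha_i)}\Big),\qquad\beta=\sum_i\beta_i,\qquad\tau^*=\frac r\beta.$$
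BPCC uses equal batches with $\ell_i=\tau^*/\lambda_i$. HCMM is the case in which all $p_i=1$.

**Deadline rules.** In a *deadline rule*, workers send at times chosen independently of the speeds and independently across workers. In addition, $n$ workers form a *reserve*, and each of them sends one message on finishing $r/n$ rows. This guarantees completion, and the message counts toward the budget. Loads are taken large enough that no worker runs out of rows before its last message.

### 3.3 Problem Formulation

The problem of [1] is
$$\mathcal P'_{\rm main}:\quad\text{minimize }\mathbb E[T]\text{ over the loads, with }p_i\text{ equal batches at worker }i.$$
We denote its value by $\mathbb E[T_{\rm OPT}]$. Only the marginal laws of a worker's batch arrival times are specified in [1]. For preset batches, these laws determine $\mathbb E[T]=\int_0^\infty\Pr[S(t)<r]\,dt$, so the constant-speed model loses no generality for $\mathcal P'_{\rm main}$.

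We also study the larger problem
$$\mathcal P_{\rm all}:\quad\text{minimize }\mathbb E[T]\text{ over all }p\text{-message rules},$$
whose infimum we denote by $\mathcal T_p$. For this problem, constant speed is an additional modeling assumption.

## 4 Main Results

We first sharpen the guarantee for BPCC. We then present DBCC, solve $\mathcal P_{\rm all}$ to second order, and compare the schemes.

### 4.1 Notations for Asymptotic Analysis

The letters $c,C,N_0$ denote positive constants that depend only on the constants in (E) or (A). They may change from line to line. No relation between $r$ and $N$ is assumed. Let
$$W=\sum_iV_i,\quad v=\mathbb E[W],\quad s^2=\operatorname{Var}W,\quad\sigma=\frac sv,\quad\tau_\infty=\frac rv,\quad U=\frac rW.$$
Thus $U$ is the completion time of ideal load balancing, and $T\ge U$ for every rule. Under (A), we have $\sigma=\Theta(N^{-1/2})$ and $\mathbb E[U]=\tau_\infty(1+O(1/N))$, as shown in the Appendix. Under (E), $\tau_\infty$ is the infimum of $\tau^*$ over all batch counts given in [1, Theorem 6].

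We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $Q=1-\Phi$.

### 4.2 Convergence Rate of BPCC

The first lemma is a variant of Wald's identity. It gives lower bounds for every $N$ without restricting the competing loads.

**Lemma 1.** *Suppose that a rule satisfies $S_i(t)\le\gamma_0t$ and $\mathbb E[S_i(t)]\le\gamma_it$ for all $i$ and $t$, with constants $\gamma_0>0$ and $\gamma_i\ge0$. Then*
$$\mathbb E[T]\ge\frac r{\gamma_0+\gamma_1+\dots+\gamma_N}.$$

The next lemma supplies the constants $\gamma_i$ for equal batches.

**Lemma 2.** *Assume (E). Then $c\le\beta_i\le1/\lambda_i\le1/\alpha_i$. For every load split into $p_i$ equal batches, $\mathbb E[S_i(t)]\le\beta_it$. For the BPCC load and all $t\ge0$,*
$$\mathbb E[S_i(t)]\ge\beta_it-C(t-\tau^*)^2/\tau^*.$$

Together they give a finite-$N$ version of the main theorem of [1].

**Theorem 3.** *Assume (E). For all $N$, $r$ and $p_1,\dots,p_N$,*
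$$\frac r{\beta+1/\min_i\alpha_i}\le\mathbb E[T_{\rm OPT}]\le\mathbb E[T_{\rm BPCC}]\le\Big(1+\frac CN\Big)\frac r\beta.$$
*In particular, $\mathbb E[T_{\rm BPCC}]/\mathbb E[T_{\rm OPT}]\le1+C/N$. For identical workers with all $p_i=1$, this ratio is at least $1+1/(2N)$ for infinitely many $N$.*

### 4.3 Deadline-Based Coded Computing

The ideal time $U$ typically lies in a window of relative width $O(\sigma)$ around $\tau_\infty$. DBCC places most of its messages in that window. It spreads the final deadlines over a heavy-tailed range, so that new results keep arriving when the cluster is unusually slow.

> **Algorithm 1: DBCC**
>
> **Input:** $r$, $N$, $p\ge2$, $v$, $\sigma$.
>
> 1. Set $m=\lfloor p/2\rfloor$ and $\Gamma_m=\{k/(m-|k|):k\in\mathbb Z,\ |k|<m\}$.
> 2. Give every worker the deadlines $\tau_\infty(1+\sigma z)$, $z\in\Gamma_m$, omitting any that are not positive.
> 3. Let $\lfloor N/2\rfloor$ workers form the reserve.
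> 4. For every other worker $i$, draw $X_i$ independently with $\Pr[X_i>x]=x^{-1/2}$ for $x\ge1$. If $X_i\le N^{1/4}$, add the deadline $\tau_\infty(1+\sigma(m-1+X_i))$.

Each worker sends at most $2m\le p$ messages. For $p\le\sqrt N$, it needs to store only $O(r/N)$ rows.

### 4.4 Optimality Analysis

The second-order term is the value of a problem that does not depend on the cluster. A *schedule* is a vector $u\in[-\infty,\infty]^p$ with nondecreasing coordinates. Coordinate $u_k$ stands for the sending time $\tau_\infty(1+\sigma u_k)$, and $+\infty$ stands for an unused message. Let $\lfloor z\rfloor_u$ be the largest coordinate not exceeding $z$, or $-\infty$ if there is none. For a probability distribution $\pi$ on schedules, define
$$g_\pi(z)=\mathbb E_\pi\lfloor z\rfloor_u,\qquad J(\pi)=\int_{\mathbb R}\big[Q(g_\pi(z))-Q(z)\big]dz,\qquad\kappa_p=\inf_\pi J(\pi).$$
The following theorem is our main result.

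**Theorem 4.** *Assume (A). As $N\to\infty$,*
$$\mathcal T_1=\tau_\infty\Big(1+(1+o(1))\,\sigma\sqrt{\ln N}\Big),$$
*and, for every fixed $p\ge2$,*
$$\mathcal T_p=\tau_\infty\big(1+(\kappa_p+o(1))\,\sigma\big),\qquad0<\kappa_p<\infty.$$
*The same expansions hold for the infimum over deadline rules.*

Hence knowledge of its own speed does not help a worker, even at second order. For each fixed accuracy in the second term, the rules in the proof store $O(r)$ rows in total. Their largest load is $O(r\ln N/N)$ for $p\ge2$ and $O(r/\sqrt N)$ for $p=1$.

If only whole rows can be sent, each worker withholds less than one row. Designing the rule for $r+N$ rows covers this loss at the cost of a factor $1+N/r$. So the first-order term survives rounding when $r/N\to\infty$, and both terms survive when $r/N^{3/2}\to\infty$.

### 4.5 Analysis of the Impact of Parameter $p$

We can solve the limiting problem exactly for two messages and asymptotically for many.

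**Theorem 5.** *We have*
$$\kappa_2=\min_{z\ge0}\Big\{z+\sqrt{8\pi}\,Q(z/\sqrt2)^2\Big\}\approx1.156,\qquad\lim_{p\to\infty}p\,\kappa_p=\sqrt{2\pi}.$$

The minimum is at $z\approx0.46$, which locates the common first deadline. The proof also gives the optimal distribution of the second deadline. The next theorem allows $p$ to grow with $N$ in any way.

**Theorem 6.** *Assume (A). For all $N\ge N_0$ and all $p\ge2$,*
$$\frac{c\,\tau_\infty}{p\sqrt N}\le\mathcal T_p-\mathbb E[U]\le\mathbb E[T_{\rm DBCC}]-\mathbb E[U]\le\frac{C\,\tau_\infty}{p\sqrt N}.$$

### 4.6 Comparison with BPCC and HCMM

Choosing unequal batch sizes in advance cannot reproduce these gains.

**Theorem 7.** *Assume (A) and $N\ge16K^2p$. Every rule with at most $p$ preset batches per worker satisfies*
$$\mathbb E[T]\ge\tau_\infty\Big(1+\frac1{16K^2p}\Big).$$

By Theorem 4, for each fixed $p$ and large $N$, a deadline rule with one message per worker therefore beats BPCC with $p$ batches by a constant factor. To match DBCC with two messages, preset batches need $p=\Omega(\sqrt N)$.

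As an example, take $\alpha_i\mu_i=1$ for all $i$, as in the simulations of [1]. Evaluating the formulas gives $\tau^*/\tau_\infty\approx1.88$ for one batch and $1.42$ for two. With the same number of messages, deadlines reduce the limiting completion time by about 47% and 30%, respectively.

## 5 Conclusion

For divisible loads and shifted exponential workers with bounded parameters, the worst-case gap of BPCC within the class of equal batches has order $1/N$. For constant-speed workers, that class is itself suboptimal. We found the optimum over all rules without feedback to second order for each fixed message budget. Our results are analytical and do not account for congestion at the master. Including that cost, allowing feedback, and finding closed forms for $\kappa_p$ with $p\ge3$ remain open.

## Appendix

### Preliminaries

We use three known facts about a sum $\Sigma$ of $n$ independent random variables.

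- *Hoeffding's inequality.* If the $i$th term lies in $[0,d_i]$, then $\Pr[\pm(\Sigma-\mathbb E\Sigma)\ge x]\le\exp(-2x^2/\sum_id_i^2)$ for $x\ge0$.
- *The Berry–Esseen theorem.* If all terms lie in $[0,K]$, the distribution function of the standardized sum differs from $\Phi$ by at most $CK/\sqrt{\operatorname{Var}\Sigma}$.
- *A density bound* [14, Theorem 1.2], which follows from results of Rogozin and Ball. If every term has density at most $K$, then $\Sigma$ has density at most $K\sqrt{2/n}$.

Multiplying $r$, the loads and the sending times by a common factor multiplies $T$ by that factor. We therefore take $r=\beta$, so that $\tau^*=1$, for Lemma 2 and Theorem 3. Elsewhere we may take $r=v$, so that $\tau_\infty=1$.

Under (A), the bounded density gives $\mathbb E[V_i]\ge1/(2K)$ and $\operatorname{Var}V_i\ge1/(12K^2)$. Hence $v$ and $s^2$ are $\Theta(N)$, and $U\ge1/(2K^2)$.

The variable $\xi=(v-W)/s$ is asymptotically standard normal, and $\mathbb E[\xi^4]\le C$. The arithmetic–harmonic mean inequality gives $U\le vN^{-2}\sum_iY_i$, so $\mathbb E[U^4]\le C$. Put $Z_N=(U-1)/\sigma=\xi U$. Then
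$$\mathbb E[Z_N^2]\le C,\qquad\mathbb E[U]=1+\sigma^2\,\mathbb E[\xi^2U]=1+O(1/N).\tag{2}$$
In particular, $U\to1$ in probability, and $Z_N$ is also asymptotically standard normal.

For a deadline rule, let $S'(t)\le S(t)$ be the amount that the deadline messages alone would deliver. The reserve ensures $T\le(r/n)\sum_{i\in\text{reserve}}Y_i$, and the right side has $L^2$ norm at most $CN$. Since $T>t$ implies $S'(t)<r$, the Cauchy–Schwarz inequality gives
$$\mathbb E[(T-t)^+]\le CN\Pr[S'(t)<r]^{1/2}.\tag{3}$$
If all deadlines are at most $C$ and $\mathbb E[S'(t)]\ge v(1+\sigma y)$ with $y\ge0$, Hoeffding's inequality gives
$$\Pr[S'(t)<r]\le e^{-cy^2}.\tag{4}$$

Finally, put $H=N^{1/4}$, let $X$ have the distribution in Algorithm 1, and note that
$$h(x):=\mathbb E[X\mathbf 1\{X\le x\}]=(\sqrt x-1)^+,\qquad x\ge0.$$

### Proof of Lemma 1

Define
$$\theta=\inf\{t:S(t)+\gamma_0t\ge r\},\qquad\theta_i=\inf\{t:S(t)-S_i(t)+\gamma_0t\ge r\}.$$
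These times are finite, and $\theta\le\theta_i\le T$ because $0\le S_i(t)\le\gamma_0t$. By right continuity,
$$r\le S(\theta)+\gamma_0\theta\le\sum_iS_i(\theta_i)+\gamma_0T.$$
The time $\theta_i$ is independent of the process $S_i$. Thus $\mathbb E[S_i(\theta_i)]\le\gamma_i\mathbb E[\theta_i]\le\gamma_i\mathbb E[T]$, and taking expectations proves the lemma. ∎

### Proof of Lemma 2

We drop the index $i$ except in $\beta_i$ and $S_i$. For $L>0$, let
$$\psi_n(L)=L-\frac Ln\sum_{k=1}^nF(n/k),\qquad F(y)=e^{-\mu(y/L-\alpha)}.$$
The function $\psi_n$ is concave, since $Le^{-a/L}$ is convex for $a>0$. Equation (1) says that $\psi_p'(1/\lambda)=0$. Therefore $\beta_i=\psi_p(1/\lambda)=\max_L\psi_p(L)$.

We claim that $\psi_n\le\psi_{n+1}$. The corresponding step in [1] uses concavity of $e^{-a/x}$, which fails for $x<a/2$, so we give a separate argument. For $2\le k\le n$, convexity of $F$ gives
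$$F\Big(\frac{n+1}k\Big)\le\frac{k-1}nF\Big(\frac n{k-1}\Big)+\frac{n-k+1}nF\Big(\frac nk\Big).$$
With terms of weight zero omitted, this also holds for $k=1$, since $F$ decreases, and for $k=n+1$. Summing over $k$ gives each $F(n/j)$ the coefficient $(n+1)/n$, which proves the claim.

For batch size $b=\ell/p>0$ and $t>0$,
$$\mathbb E[S_i(t)]=b\sum_{k=1}^p\big(1-e^{-\mu(t/(kb)-\alpha)}\big)^+.\tag{5}$$
If exactly $j\ge1$ terms are positive, this equals $t\psi_j(jb/t)\le t\psi_p(jb/t)\le\beta_it$. If no term is positive, the bound is immediate.

Dropping the positive parts in (5) gives $\mathbb E[S_i(t)]\ge f(t):=t\psi_p(\ell/t)$, with strict inequality if $t<\alpha\ell$. For the BPCC load $\ell=1/\lambda$, we have $f(1)=\beta_i$. The upper bound then forces $\lambda\ge\alpha$. Also $1/\lambda\ge\beta_i\ge\psi_1(1/(2\alpha))\ge c$.

Since $f(t)\le\beta_it$ with equality at $1$, we have $f'(1)=\beta_i$. For $t\ge1/2$,
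$$|f''(t)|\le\ell e^{\mu\alpha}\sup_{a>0}a^2e^{-at}\le C.$$
Taylor's theorem gives the stated lower bound for $t\ge1/2$. For $t<1/2$, its right side is negative once $C$ is large enough. ∎

### Proof of Theorem 3

The lower bound follows from Lemmas 1 and 2 with $\gamma_0=1/\min_i\alpha_i$.

For the upper bound, note that $\ell_i\le K$ and $\sum_i\ell_i\ge r$. Thus $\mathbb E[T]\le\sum_i\ell_i\mathbb E[Y_i]\le CN$, and we may assume $N\ge N_0$.

**Step 1: Concentration.** Lemma 2 and the monotonicity of $S$ give, for $0\le x\le1$,
$$\mathbb E[S(1-x)]\le r-cNx,\qquad\mathbb E[S(1+x)]\ge r+cNx.$$
Let $T^+$ be the first time at which $S\ge r+K$. For large $N$, we have $\sum_i\ell_i\ge\mathbb E[S(2)]\ge r+K$. Hence $T^+\le\sum_i\ell_iY_i$, which has $L^4$ norm at most $CN$.

Put $\Delta=\max\{1-T,T^+-1\}\ge0$. Hoeffding's inequality gives $\Pr[\Delta>x]\le2e^{-cNx^2}$ for $C/N\le x\le1$. Integrating, and using Cauchy–Schwarz on the event $T^+>2$, we obtain
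$$\mathbb E[\Delta^2]\le C/N+CN^2e^{-cN}\le C/N.$$

**Step 2: Removing one worker.** Let $\theta_i$ be the first time at which $S-S_i\ge r$. It is independent of $S_i$, and $T\le\theta_i\le T^+$. In particular, $|\theta_i-1|\le\Delta$. Taking left limits,
$$\sum_iS_i(\theta_i-)\le S(T^+-)\le r+K.$$
The process $S_i$ has probability zero of jumping at any fixed time. Conditioning on $\theta_i$ and applying Lemma 2 therefore yields
$$r+K\ge\sum_i\big(\beta_i\mathbb E[\theta_i]-C\,\mathbb E[\Delta^2]\big)\ge\beta\,\mathbb E[T]-C.$$
Since $r=\beta\ge cN$, this gives $\mathbb E[T]\le1+C/N$ and the stated ratio.

**Step 3: Tightness.** For identical workers with one batch, the BPCC load is $r/(Nq)$, where $q=1-e^{-\mu(\lambda-\alpha)}\in(0,1)$. The master waits for the fastest $k=\lceil Nq\rceil$ workers. With load $r/k$ it waits for the same workers, and the time is multiplied by $Nq/k$. Because $q$ is not an integer, $k-Nq\ge1/2$ for infinitely many $N$. For these $N$, the ratio is at least $k/(Nq)\ge1+1/(2N)$. ∎

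### Proof of Theorem 4

We first put the limiting problem in a convenient form.

**Lemma 8.** *If $J(\pi)<\infty$, then, without increasing $J$, we may assume that $u_1=z_0$ almost surely for some real $z_0$. In that case,*
$$J(\pi)=z_0+\int_{z_0}^\infty Q(g_\pi(z))\,dz.\tag{6}$$

*Proof.* Let $z_0=\inf\{z:g_\pi(z)>-\infty\}$. Finiteness of $J$ gives $z_0<\infty$. For every $z>z_0$, the schedule almost surely has a finite coordinate at most $z$. Its smallest finite coordinate is thus at most $z_0$, so $z_0>-\infty$.

Replace every $u_k$ by $\max\{u_k,z_0\}$. This does not decrease $g_\pi$ anywhere, and it makes $u_1=z_0$. Formula (6) follows from $\int_{-\infty}^{z_0}\Phi-\int_{z_0}^\infty Q=z_0$. ∎

For $p\ge2$, the schedule $(0,X,\infty,\dots,\infty)$ shows that $\kappa_p\le\int_0^\infty Q(h(x))\,dx<\infty$.

**Step 1: Lower bound for $p\ge2$.** Take any sequence of $p$-message rules. Let $u^{(i)}$ be the sending times of worker $i$ in the coordinate $z=(t-1)/\sigma$. Define a probability distribution on schedules by
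$$\pi_N(A)=\frac1v\sum_i\mathbb E\big[V_i\mathbf 1\{u^{(i)}\in A\}\big].$$
The space of schedules is compact. We may therefore pass to a subsequence along which $\mathbb E[T-U]/\sigma$ tends to its lower limit and $\pi_N$ converges weakly to some $\pi$.

Fix $M>0$ and a point $z$ that is not an atom of any coordinate under $\pi$. This excludes only countably many $z$. The function $a(u)=\min\{z-\lfloor z\rfloor_u,M\}$ is bounded and $\pi$-almost everywhere continuous. The variable $D=v^{-1}\sum_iV_ia(u^{(i)})$ has mean $\mathbb E_{\pi_N}[a]$ and variance at most $CM^2/N$. Hence $D\to\mathbb E_\pi[a]$ in probability.

Let $t=1+\sigma z$. For large $N$, we have $L_i(t)\le t-\sigma a(u^{(i)})$, including when worker $i$ has not yet sent. Therefore
$$S(t)\le tW-\sigma vD=r+s(z-t\xi-D).$$
It follows that $\liminf\Pr[T>t]\ge Q(z-\mathbb E_\pi[a])$. As $M\to\infty$, the right side increases to $Q(g_\pi(z))$.

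The difference $\Pr[T>t]-\Pr[U>t]$ is nonnegative, and its integral over $z$ is $\mathbb E[T-U]/\sigma$. Since $\Pr[U>t]\to Q(z)$, Fatou's lemma gives
$$\liminf\mathbb E[T-U]/\sigma\ge J(\pi)\ge\kappa_p.$$
By (2), this is the required bound.

**Step 2: Upper bound for $p\ge2$.** Take $\pi$ as in Lemma 8 and $\varepsilon\in(0,1)$. Define $\pi'$ as the following mixture.

- With probability $1-\varepsilon$, draw $u$ from $\pi$ and replace each $u_k$ by $z_0+(u_k-z_0)/(1-\varepsilon)$.
- With probability $\varepsilon$, use $(z_0,z_0+X,\infty,\dots,\infty)$.

For $x\ge0$, the function $g=g_{\pi'}$ satisfies
$$g(z_0+x)=g_\pi\big(z_0+(1-\varepsilon)x\big)+\varepsilon h(x).\tag{7}$$

Use a reserve of $\lceil N/\ln N\rceil$ workers, whose only deadline is $1+\sigma z_0$. Every other worker draws $u$ from $\pi'$ and receives the deadlines $1+\sigma u_k$ with $u_k\le H$. Let $\rho\to0$ be the reserve's share of $v$.

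For $z_0\le z\le H$, write the last deadline of worker $i$ up to time $1+\sigma z$ as $1+\sigma x_i$. Then
$$\frac{S'(1+\sigma z)-r}s=-\xi+\frac1v\sum_iV_ix_i.$$
The second term has mean $z_0+(1-\rho)(g(z)-z_0)$. For fixed $z$, its variance tends to zero. Thus $\Pr[S'(1+\sigma z)<r]\to Q(g(z))$.

For large $N$, (7) shows that this mean is at least $z_0+\varepsilon h(z-z_0)/2$. Hence (4) bounds the probabilities on $[z_0,H]$ by one integrable function of $z$. Together with (3), it also gives $\mathbb E[(T-1-\sigma H)^+]=o(\sigma)$. By dominated convergence, (6) and (7),
$$\limsup\frac{\mathbb E[T]-1}\sigma\le z_0+\int_{z_0}^\infty Q(g(z))\,dz\le z_0+\frac{J(\pi)-z_0}{1-\varepsilon}.$$
Letting $\varepsilon\to0$ and taking the infimum over $\pi$ proves the expansion. Positivity of $\kappa_p$ now follows from Theorem 6, whose proof does not use Theorem 4.

**Step 3: Upper bound for $p=1$.** Put $y=\sqrt{\ln N}$ and $q=\sqrt y$. Divide the workers into a reserve of size $\lceil\sqrt N\rceil$ with no deadlines, a late group of size $\lceil q\sqrt N\rceil$, and an early group containing the rest. The early group has expected total speed at least $v(1-C_1\sigma q)$ for a constant $C_1$.

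The early group sends at $t_1=1+\sigma(y+(C_1+2)q)$, and the late group sends at $t_2=4K^2q$. For large $N$, the variable $S'(t_1)$ has mean at least $r+s(y+q)\ge r+t_1sy$ and standard deviation at most $t_1s$. The Berry–Esseen theorem gives
$$\Pr[S'(t_1)<r]\le Q(y)+C/\sqrt N\le C/\sqrt N.$$

At time $t_2$, the mean of $S'$ exceeds $r$ by at least $2Ky\sqrt N$. The squared ranges of its terms sum to at most $2K^2N$ for large $N$. Hoeffding's inequality gives $\Pr[S'(t_2)<r]\le N^{-4}$. By (3),
$$\mathbb E[T]\le t_1+Ct_2/\sqrt N+C/N=1+\sigma y+O(\sigma q).$$

**Step 4: Lower bound for $p=1$.** Fix $\varepsilon\in(0,1/4)$. Suppose that for infinitely many $N$, some rule has
$$\mathbb E[T-U]\le(1-4\varepsilon)\sigma y.\tag{8}$$
Markov's inequality gives $\Pr[T-U\le(1-3\varepsilon)\sigma y]\ge\varepsilon$. Also $\Pr[U>1+\varepsilon\sigma y]\to0$. With $t_1=1+(1-2\varepsilon)\sigma y$, we thus have $\Pr[T\le t_1]\ge\varepsilon/2$ for large $N$.

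Let $G$ be the total speed of the workers that have not sent by time $t_1$. It is a sum of independent variables in $[0,K]$, so $\operatorname{Var}G\le K\mathbb E[G]$. If $T\le t_1$, then $v\le t_1(W-G)$, and therefore $G\le W-v+sy$. It follows that $\Pr[G\le2sy]\ge\varepsilon/4$ for large $N$.

If $\mathbb E[G]>3sy$, Chebyshev's inequality would bound this probability by $9K/\mathbb E[G]\to0$. Hence $\mathbb E[G]\le3sy$ for large $N$. Another use of Chebyshev's inequality gives $\Pr[G>4sy]\le3K/(sy)\le C/\sqrt N$.

Workers that have already sent cannot send again. So, if $G\le4sy$ and $\xi>(1-\varepsilon)y$, then
$$S(t_1+\varepsilon/4)\le t_1W+\varepsilon G/4\le r+(1-\varepsilon)sy-t_1s\xi<r.$$
By the Berry–Esseen theorem, for large $N$,
$$\Pr[T>1+\varepsilon/4]\ge Q((1-\varepsilon)y)-C/\sqrt N\ge N^{-(1-\varepsilon)/2}.$$
By (2), $\Pr[U>1+\varepsilon/8]=O(1/N)$. Since $T\ge U$, we conclude that $\mathbb E[T-U]\ge(\varepsilon/16)N^{-(1-\varepsilon)/2}$ for large $N$. This contradicts (8). ∎

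### Proof of Theorem 5

We use the identity
$$\Big(\int_z^\infty\sqrt\phi\Big)^2=\sqrt{8\pi}\,Q(z/\sqrt2)^2.$$

**Step 1: Two messages.** Take a distribution as in Lemma 8 and put $\Delta=u_2-z_0$. Then $g_\pi(z_0+x)=z_0+f(x)$, where $f(x)=\mathbb E[\Delta\mathbf 1\{\Delta\le x\}]$. The function $f$ is unbounded because $J$ is finite.

Its generalized inverse $x(y)=\inf\{x:f(x)\ge y\}$ is positive, finite and nondecreasing on $(0,\infty)$. It maps Lebesgue measure to the measure $df(x)=x\Pr[\Delta\in dx]$. This fact and Fubini's theorem in (6) give
$$\int_0^\infty\frac{dy}{x(y)}\le1,\qquad J=z_0+\int_0^\infty x(y)\phi(z_0+y)\,dy.\tag{9}$$
By Cauchy–Schwarz,
$$J\ge z_0+\sqrt{8\pi}\,Q(z_0/\sqrt2)^2.\tag{10}$$

For $z_0\ge0$, equality is attainable. Take $x(y)$ proportional to $\phi(z_0+y)^{-1/2}$, normalized so that $1/x$ is a probability density. This function is increasing. Draw $\eta$ with density $1/x$ and set $\Delta=x(\eta)$. The resulting $f$ has inverse $x$, as required.

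It remains to exclude $z_0=-b<0$. We show that in this case $J\ge B:=\sqrt{\pi/2}$, which is the value attained at $z_0=0$.

First let $b\le2.9$, and put $w=\Phi(b/\sqrt2)-1/2$. Inequality (10) gives $J\ge B+5(w+w^2)-b$. The function $w$ is increasing and concave in $b$, and it exceeds $0.42$ at $b=2$. For $b\le2$, this gives $5w\ge b$. For $2\le b\le2.9$, it gives $5(w+w^2)>2.98$. In both cases $J\ge B$.

Now let $b>2.9$, and put $\theta=\int_0^bdy/x(y)\in(0,1)$. Monotonicity gives $x(y)\ge\min\{y,b\}/\theta$. We split the integral for $J$ in (9) at $b$, and also apply Cauchy–Schwarz to the second part. Since $\phi(0)<0.4$,
$$J+b\ge\frac{b/2-0.4}\theta+\max\Big\{\frac b{2\theta},\frac B{1-\theta}\Big\}.$$
Suppose $J<B$. The first entry of the maximum gives $1-\theta<(B+0.4)/(b+B)$. Hence $B/(1-\theta)>\frac34(b+B)$. The second entry then gives $J>b/4-0.4+\frac34B>B$, a contradiction.

**Step 2: Lower bound for large $p$.** Fix $M>0$ and an integer $j\ge1$. Put $\delta=M/j$, $\omega=e^{-M\delta-\delta^2/2}$ and $I_M=\int_{-M}^M\sqrt\phi$. If $|z|\le M$ and $|z'-z|\le\delta$, then $\phi(z')\ge\omega\phi(z)$. Since $z-g_\pi(z)\ge\mathbb E_\pi\min\{z-\lfloor z\rfloor_u,\delta\}$, we get
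$$J(\pi)\ge\omega\,\mathbb E_\pi\int_{-M}^M\phi(z)\min\{z-\lfloor z\rfloor_u,\delta\}\,dz.$$

Cut $[-M,M]$ at the multiples of $\delta$ and at the coordinates of $u$. There are at most $p+2j$ cells. Let $d_k$ be the length of cell $k$ and $\phi_k$ the minimum of $\phi$ on it. The inner integral is at least
$$\frac12\sum_k\phi_kd_k^2\ge\frac{\big(\sum_k\sqrt{\phi_k}\,d_k\big)^2}{2(p+2j)}\ge\frac{\omega I_M^2}{2(p+2j)}.$$
Let $p$, then $j$, then $M$ tend to infinity. Since $I_M^2\to\sqrt{8\pi}$, we obtain $\liminf p\kappa_p\ge\sqrt{2\pi}$.

**Step 3: Upper bound for large $p$.** For $z\le m-1$, let $z^\uparrow$ be the smallest point of $\Gamma_m$ that is at least $z$. We claim that
$$z^\uparrow-z\le2(1+|z|)^2/m.\tag{11}$$
For $0\le k\le m-2$, the gap after $z_k=k/(m-k)$ is
$$\frac m{(m-k)(m-k-1)}\le\frac{2(1+z_k)^2}m.$$
By symmetry, this proves (11) for $|z|\le m-1$. For $z<1-m$, we have $z^\uparrow-z\le1+|z|$ and $1+|z|\ge m$, so (11) holds there too.

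Fix $M>0$ and $\varepsilon\in(0,1)$. Set $m=\lfloor\varepsilon p/2\rfloor$ and $n=p-2m-1$, with $p$ so large that $m-1\ge M$ and $n\ge1$. Form a schedule from $\Gamma_m$, the random point $m-1+X$, and the endpoints of $n$ cells that divide $[-M,M]$ into parts with equal $\int\sqrt\phi$. It has at most $p$ points.

Let $Z$ be standard normal. By Fubini's theorem, the part of $J$ over $z\le m-1$ is the expected distance from $Z$ to the next point of the schedule, restricted to $Z\le m-1$.

- The event $|Z|\le M$ contributes at most $(1+o(1))I_M^2/(2n)$.
- By (11), its complement contributes at most $(2/m)\,\mathbb E[(1+|Z|)^2\mathbf 1\{|Z|>M\}]$.

The part of $J$ over $z>m-1$ is at most $\int_0^\infty Q(m-1+h(x))\,dx\le Ce^{-(m-1)^2/2}$. Multiply by $p$, and let $p\to\infty$, then $M\to\infty$, then $\varepsilon\to0$. This gives $\limsup p\kappa_p\le\sqrt{2\pi}$. ∎

### Proof of Theorem 6

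**Step 1: Lower bound.** Consider any $p$-message rule. Put $x=\varepsilon/(p\sqrt N)$ for a small constant $\varepsilon\le1/(2K^2)$, so that $x\le U$. Call a worker *timely* if it has a sending time in $[U-x,U+x]$. Let $G$ be the total speed of the timely workers. Every other worker has $L_i(U+x)\le U-x$. Hence
$$S(U+x)\le G(U+x)+(W-G)(U-x)=r+x(2G-W).$$
Thus $G<W/2$ implies $T>U+x$.

Condition on the speed and sending times of worker $i$. That worker is timely only if $U$ lies in a given union of $p$ intervals of length $2x$. Since $W=v/U$ and $U\ge1/(2K^2)$, this confines $W-V_i$ to a set of measure at most $CpxN$. The variable $W-V_i$ is independent of the conditioning and has density at most $C/\sqrt N$. So the conditional probability is at most $C\varepsilon$, and $\mathbb E[G]\le C\varepsilon v$.

Choose $\varepsilon$ so that $\mathbb E[G]\le v/16$. Then $\Pr[G\ge v/4]\le1/4$. Also $\Pr[W\le v/2]\le4\sigma^2\le1/4$ for $N\ge N_0$. It follows that $\mathbb E[T-U]\ge x/2$.

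**Step 2: Upper bound.** Let $t_0=1+\sigma(m-1)$ be the last common deadline of DBCC. If $U\le t_0$, the task ends no later than the first common deadline at or after $U$. By (2) and (11),
$$\mathbb E[T-U]\le\frac{2\sigma}m\mathbb E[(1+|Z_N|)^2]+\mathbb E[(T-t_0)^+]\le\frac{C\sigma}m+\mathbb E[(T-t_0)^+].$$

Suppose first that $p\le\sqrt N$. All deadlines are then at most $C$. The workers outside the reserve hold a share at least $c$ of $v$. Therefore, for $0\le x\le H$,
$$\mathbb E[S'(t_0+\sigma x)]\ge v\big(1+\sigma(m-1+c\,h(x))\big).$$
By (3) and (4),
$$\mathbb E[(T-t_0)^+]\le\sigma e^{-c(m-1)^2}\int_0^\infty e^{-c\,h(x)^2}dx+CNe^{-cH}\le\frac{C\sigma}m.$$

Suppose next that $p>\sqrt N$. For large $N$, we have $t_0\ge1+c$ and $t_0\ge\sigma m$. Hoeffding's inequality and the bound $\mathbb E[U^4]\le C$ give
$$\Pr[S'(t_0)<r]=\Pr[U>t_0]\le\min\{e^{-cN},Ct_0^{-4}\}\le Ce^{-cN/2}t_0^{-2}.$$
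By (3), $\mathbb E[(T-t_0)^+]\le CNe^{-cN/4}/(\sigma m)\le C\sigma/m$.

Since $m\ge p/3$ and $\sigma\le C/\sqrt N$, the theorem follows. ∎

### Proof of Theorem 7

Fix $t>0$. With preset batches, $S_i(t)/t$ is $V_i$ rounded down to a deterministic set of at most $p+1$ points that includes $0$. The bound on the density of $V_i$ gives
$$\Pr[V_i-S_i(t)/t<x]\le K(p+1)x.$$
Taking $x=1/(2K(p+1))$, we obtain
$$\mathbb E[S_i(t)]\le t\Big(\mathbb E[V_i]-\frac1{8Kp}\Big).$$
Apply Lemma 1 with $\gamma_0=K$. Since $K\le N/(16Kp)$ and $v\le KN$,
$$\mathbb E[T]\ge\frac r{v-N/(16Kp)}\ge\frac rv\Big(1+\frac1{16K^2p}\Big).$$
This is the stated bound. ∎
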